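# Four Growth Rates for Exact Penalty Parameters in Zero-one Programming over Finite Convex Semialgebraic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the parameter $\varepsilon$ of an exact penalty for integrality must tend to zero as the number $n$ of variables grows. We consider feasible problems whose objective has a fixed $\ell_1$ Lipschitz constant $L$. The constraints come from a fixed finite family of compact convex semialgebraic sets, and variables may also be equated or fixed. For zero-one variables and the logarithmic penalty of Lucidi and Rinaldi, the worst-case threshold $\varepsilon_n$ has exactly four possible behaviors: $\log(1/\varepsilon_n)$ is bounded, or has order $\sqrt n$, $n/\log n$ or $n$. An explicit test on the family decides the case, and the order $n/\log n$ requires a nonlinear constraint. For the constraint $y\le x_1+x_2$ we obtain $\log(1/\varepsilon_n)=\sqrt{2Ln\log\beta}+O(1)$, where $\beta$ is the golden ratio. For integer variables in a fixed finite set and rational linear constraints, the gap between $\sqrt n$ and $n$ survives. As the set varies, infinitely many new rates appear below it.

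**Keywords** nonlinear integer programming, exact penalty functions, penalty parameter, persistency, constraint languages.

## 1 Introduction

An integer program can be turned into a continuous one by dropping integrality and charging for fractional values in the objective. This idea goes back to Raghavachari [14] and, for nonlinear problems, to Giannessi and Niccolucci [6]. Lucidi and Rinaldi [12], building on [15], proved that several penalty terms preserve the global minimizers when a parameter $\varepsilon$ is small enough (see also [4]). One of them is

$$\sum_{i=1}^n\{\log(x_i+\varepsilon)+\log(1-x_i+\varepsilon)\}.\tag{1}$$

Here $\varepsilon$ is a shift rather than an inverse weight, and the height of the penalty grows only like $\log(1/\varepsilon)$. It is therefore natural to ask how small $\varepsilon$ must be in high dimension, and which features of the constraints decide this.

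Bounds on the weight of the quadratic penalty, in terms of the data of an instance, are given in [9, 18]. A general theory of least exact parameters is developed in [5]. For problems with box constraints only, a threshold depending only on $\max\|\nabla f\|_\infty$ and on the penalty is obtained in [17]. We know of no earlier determination of the growth rates that are possible under constraints.

In this work we determine them for every finite family of compact convex semialgebraic constraints on zero-one variables. We take the worst case over feasible instances, in which variables may be equated or fixed, and over objectives with a fixed $\ell_1$ Lipschitz constant. For (1) there are exactly four rates. All four occur when the covering constraint $x_1+x_2\ge1$ is combined with different formulations of the same implication $y\Rightarrow x$:

| formulation | $y\le x$ | $y\le 2x$ | $y^2\le x$ | $y\le x+\frac12$ |
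|---|---|---|---|---|
| order of $\log(1/\varepsilon_n)$ | bounded | $\sqrt n$ | $n/\log n$ | $n$ |

Several of our tools have earlier sources. Classification by constraint family originates with Schaefer [16]. The clause patterns in Lemma 2 are those that govern constant-factor approximation of minimum-cost Boolean problems [10] (see also [3]). Those classifications depend only on the zero-one solutions, so they cannot distinguish the four formulations above. We use a feasibility version of the persistency of Nemhauser and Trotter [13], and we round toward a known integer solution as in [8, 11]. Rounding at a gap between geometric scales is Zwick's idea for Horn formulas [19], and geometric chains appear in the matching lower bound of Guruswami and Zhou [7].

In Section 2, we reduce the estimate of the threshold to a rounding problem. In Section 3, we prove the classification for all the zero-one penalties of [12], and we compute a sharp constant for Horn-type inequalities. In Section 4, we treat general integer variables under linear constraints.

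## 2 A General Estimate of the Threshold using Rounding

Let $D\subset\mathbb Z$ be finite with $|D|\ge2$. Let $I$ be its convex hull and $\Delta$ the length of $I$. A *language* $\Gamma$ is a finite family of compact convex semialgebraic sets $P\subseteq I^k$, each containing a point of $D^k$, where $k$ may depend on $P$. A *$\Gamma$-system* is a set $T\subseteq I^n$ defined by constraints of the forms

$$(x_{i_1},\dots,x_{i_k})\in P\quad(P\in\Gamma,\ \text{distinct indices}),\qquad x_i=x_j,\qquad x_i=d\quad(d\in D),$$

such that $W=T\cap D^n$ is nonempty. We compare the problems

$$\min_{x\in W}f(x)\qquad\text{and}\qquad\min_{x\in T}f(x)+\varphi(x,\varepsilon),\tag{2}$$

where $|f(x)-f(y)|\le L\|x-y\|_1$ on $I^n$ for a fixed $L>0$, and

$$\varphi(x,\varepsilon)=\sum_{i=1}^n\psi(\delta_i),\qquad\delta_i=\operatorname{dist}(x_i,D).$$

Up to additive constants, the penalty terms of [12] come from the following functions $g$, where $p,\omega>0$ and $0<q<1$:

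- *logarithmic*: $g(t)=\log(t+\varepsilon)$;
- *inverse power*: $g(t)=-(t+\varepsilon)^{-p}$;
- *weighted*: $\varepsilon g(t)$ is one of $t(1-t)/2$, $\ 1-e^{-\omega t}$, $\ (t+\varepsilon)^q$, $\ (1+e^{-\omega t})^{-1}$.

For $D=\{0,1\}$, the choice $\psi(t)=g(t)+g(1-t)-g(0)-g(1)$ gives the terms (19)–(24) of [12]. For arbitrary $D$ and the first two functions, the choice $\psi(t)=g(t)-g(0)$ gives its terms (62) and (69). Our results cover both versions.

On the range of $\delta_i$, each $\psi$ is concave and nondecreasing, with $\psi(0)=0$. For small $\varepsilon$, the three groups satisfy respectively

$$\log\Big(1+\frac t{4\varepsilon}\Big)\le\psi(t)\le\log\Big(1+\frac t\varepsilon\Big),\qquad\psi(t)\asymp\varepsilon^{-p}\min\Big\{1,\frac t\varepsilon\Big\},\qquad\frac{ct}{\varepsilon}\le\psi(t)\le\frac{Ct^q}{\varepsilon}.\tag{3}$$

For the first estimate, use $(t+\varepsilon)(1-t+\varepsilon)=\varepsilon(1+\varepsilon)+t(1-t)$. For the second, note that $g(1)-g(1-t)=O(t)$ on $[0,1/2]$. For the third, use concavity and the fact that $\varepsilon\psi(1/2)$ has a positive limit. Throughout, $\asymp$ means equality up to constant factors. Constants, and the meaning of "small", depend only on $D$, $\Gamma$, $L$ and the choice of penalty.

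We call $\varepsilon$ *exact in dimension $n$* if the problems (2) have the same global minimizers for every $\Gamma$-system with at most $n$ variables and every admissible $f$. The *threshold* is

$$\varepsilon_n=\sup\{\bar\varepsilon\le1:\ \text{every }\varepsilon\in(0,\bar\varepsilon)\text{ is exact in dimension }n\}.$$

Let $0<\tau<1/2$ and $x\in T$. When $\delta_i\le\tau$, write $[x_i]$ for the element of $D$ nearest to $x_i$.

- A *$\tau$-rounding* of $x$ is a point $z\in W$ with $z_i=[x_i]$ whenever $\delta_i\le\tau$.
- A *$\tau$-obstruction* is a triple $(T,x,H)$, where $H$ is a set of indices with $\delta_i\le\tau$, such that no $z\in W$ has $z_i=[x_i]$ for all $i\in H$.
- $\Gamma$ is *persistent* if, for every point $x$ of every $\Gamma$-system, some $z\in W$ has $z_i=x_i$ whenever $x_i\in D$.

The first part of the next lemma is a form of Clarke's distance argument [2].

**Lemma 1**

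*(i) Suppose that $\psi(\tau)>L\Delta$, and that $\varphi(x,\varepsilon)>L\Delta n$ for every point $x$ of a $\Gamma$-system that has no $\tau$-rounding. Then $\varepsilon$ is exact in dimension $n$.*

*(ii) Let $(T,x,H)$ be a $\tau$-obstruction with $n_0$ variables, $|H|\tau\le1/2$ and $|H|\psi(\tau)\le L/4$. Then $\varepsilon$ is not exact in any dimension*

$$n\ge n_0+|H|\,(1+4\varphi(x,\varepsilon)/L).$$

*If $D=\{0,1\}$, a linear objective witnesses this.*

**Proof.** (i) Since $\varphi$ vanishes on $W$, it suffices to find, for each $x\in T\setminus W$, a point $z\in W$ with $L\|x-z\|_1<\varphi(x,\varepsilon)$. If $x$ has no $\tau$-rounding, any $z\in W$ will do. Otherwise let $z$ be a $\tau$-rounding. For $\delta_i>\tau$ we have $L|x_i-z_i|\le L\Delta<\psi(\delta_i)$. For $0<\delta_i\le\tau$, concavity gives $L|x_i-z_i|=L\delta_i<\psi(\delta_i)$. For $\delta_i=0$ both sides vanish. Some $\delta_i$ is positive, so summing proves the claim.

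(ii) Let $M=1+\lfloor4\varphi(x,\varepsilon)/L\rfloor$. For each $i\in H$, add $M$ new variables $y_{im}$ constrained to equal the $i$-th variable. Put $f=L\sum_{i,m}|y_{im}-[x_i]|$. Every integer solution has $f\ge LM$. The extension of $x$ is not integer, and its penalized value is at most

$$LM|H|\tau+M|H|\psi(\tau)+\varphi(x,\varepsilon)\le LM.$$

Hence the two sets of minimizers differ. If $D=\{0,1\}$, then $f$ is linear on the cube up to a constant. □

Let $\nu(\tau)$ be one of the functions $1$, $\log\log(1/\tau)$, $\log(1/\tau)$. We consider two conditions, each required to hold for all small $\tau$:

- $(A_\nu)$ Every point of a $\Gamma$-system that has no $\tau$-rounding has at least $c\,\nu(\tau)$ coordinates with $\delta_i>\tau$.
- $(B_\nu)$ There is a $\tau$-obstruction with at most $C\nu(\tau)$ variables and $|H|\le C$.

**Theorem 1** *Let $h(\varepsilon)=\log(1/\varepsilon)$ for a logarithmic penalty, and $h(\varepsilon)=\varepsilon^{-p}$ for an inverse power penalty.*

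*a) Under $(A_\nu)$, every small $\varepsilon$ is exact in the dimensions $n\le c'\nu(\varepsilon)h(\varepsilon)$.*

*b) Under $(B_\nu)$, no small $\varepsilon$ is exact in a dimension $n\ge C'\nu(\varepsilon)h(\varepsilon)$.*

*c) $(A_1)$ always holds, and $(B_1)$ holds if $\Gamma$ is not persistent.*

*In particular, $(A_\nu)$ and $(B_\nu)$ together give $\nu(\varepsilon_n)h(\varepsilon_n)\asymp n$ as $n\to\infty$.*

**Proof.** a) Take $\tau=\sqrt\varepsilon$. Then $\nu(\tau)\asymp\nu(\varepsilon)$, and $\psi(\tau)\asymp h(\varepsilon)$ by (3). Apply Lemma 1(i).

b) Take $\tau=\varepsilon^{p+2}$, with $p=0$ in the logarithmic case. Again $\nu(\tau)\asymp\nu(\varepsilon)$. By (3), $\psi(\tau)=O(\varepsilon)$ and $\psi=O(h(\varepsilon))$ on its whole range. Apply Lemma 1(ii).

c) Let $\tau$ be smaller than the $\ell_\infty$ distance from each $P\in\Gamma$ to each point of $D^k\setminus P$. If all $\delta_i\le\tau$, rounding to the nearest integers preserves every constraint. This gives $(A_1)$. If $x$ violates persistency, then $H=\{i:x_i\in D\}$ gives a $\tau$-obstruction for every $\tau$. □

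## 3 Penalty Thresholds for Zero-one Programming Problems

In this section $D=\{0,1\}$. A *rule* is a map $\rho:[0,1]\times\{0,1\}\to\{0,1\}$ with $\rho(0,w)=0$ and $\rho(1,w)=1$. It is *valid* if, applied coordinatewise, it gives $\rho(x,w)\in P$ for every $P\in\Gamma$, every $x\in P$ and every zero-one point $w\in P$. A valid rule maps $T\times W$ into $W$, so its existence implies persistency. We use two kinds of rules:

- The *band rule* with $0<a\le b<1$ returns $0$ if $x<a$, returns $1$ if $x>b$, and returns $w$ otherwise.
- The three *limit rules* $\mathrm{up}$, $\mathrm{down}$ and $\mathrm{keep}$ return $1$, $0$ and $w$, respectively, for all $0<x<1$.

A *literal* is a function $x_i$ (positive) or $1-x_i$ (negative). A *clause* of $P$ is a minimal set $\{l_1,\dots,l_r\}$ of literals on distinct variables such that, at every zero-one point of $P$, one of them equals $1$. A zero-one point lies in $P$ exactly when it satisfies all clauses of $P$. By minimality, for each $j$ there is a zero-one point $e^j\in P$ at which $l_j=1$ and the other literals of the clause vanish.

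A clause is *positive*, *negative* or *mixed* according to the signs of its literals. The language is *two-sided* if it has both a positive and a negative clause with at least two literals each. A literal $l_j$ of a clause is *linear* if, for some $K$,

$$1-l_j\le K\max_{i\ne j}l_i\qquad\text{on }P,\tag{4}$$

where an empty maximum is $0$.

The rule $\mathrm{up}$ *controls* the negative literals, $\mathrm{down}$ controls the positive literals, and $\mathrm{keep}$ controls the literals of two-literal clauses. A limit rule is *stable* if it is valid and all literals it controls are linear. There is one exception: if $\Gamma$ is not two-sided, stability of $\mathrm{keep}$ requires linearity only in mixed clauses.

We say that $\Gamma$ has

- *type I* if some band rule is valid;
- *type II* if it does not have type I and some limit rule is stable;
- *type III* if it has neither of these types and some limit rule is valid;
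- *type IV* otherwise.

These conditions involve only the sets in $\Gamma$, and not the systems built from them.

**Theorem 2** *For every language $\Gamma$ over $D=\{0,1\}$, the threshold has the following order as $n\to\infty$.*

| type | logarithmic: $\log(1/\varepsilon_n)$ | inverse power: $\varepsilon_n^{-p}$ | weighted: $1/\varepsilon_n$ |
|---|---|---|---|
| I | bounded | bounded | bounded |
| II | $\sqrt n$ | $n/\log n$ | $n$ |
| III | $n/\log n$ | $n/\log\log n$ | $n$ |
| IV | $n$ | $n$ | $n$ |

*The lower bounds already hold for linear objectives. If all sets in $\Gamma$ are polytopes, type III does not occur.*

We prepare the proof with four lemmas, in which $\Gamma$ is persistent. "By symmetry" refers to the substitution $x\mapsto1-x$, which exchanges the signs of literals and the rules $\mathrm{up}$ and $\mathrm{down}$.

By persistency, the literals of a clause cannot all vanish at a point of $P$. By compactness, there is then $\theta^*\in(0,1/2)$ such that every clause satisfies

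$$\max_jl_j>\theta^*\qquad\text{on }P.\tag{5}$$

A *shadow* is the projection of a $\Gamma$-system onto some of its variables. It is compact, convex and semialgebraic. By persistency, each of its zero-one points lifts to a zero-one solution of the system. A shadow can therefore be used as a constraint, at the cost of a fixed number of auxiliary variables for each use.

A *clause shadow* is a shadow, with one literal $l_j$ for each variable, that in the coordinates $(l_1,\dots,l_r)$ contains the unit vectors but not the origin. The projection of $P$ onto the variables of a clause is an example. We use two operations on clause shadows.

1. *Deleting a literal.* If $r\ge2$, fixing $l_j=0$ gives a clause shadow on the other literals.
2. *Reversing a sign, when $\Gamma$ is two-sided.* By deletion, there is a shadow $N$ that contains $(1,0)$ and $(0,1)$ but not $(1,1)$. To replace a positive literal $u$ by a negative literal $1-v$, impose $(u,v)\in N$ and project out $u$. Since $v=1-u$ is allowed, the set can only grow in literal coordinates. The origin stays excluded, since it would lift to a zero-one solution with $v=1$ and hence $u=0$. Negative literals are treated symmetrically.

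An *implication* is a clause shadow $Q$ with literals $1-s$ and $t$. Thus $Q$ contains $(0,0)$ and $(1,1)$ but not $(1,0)$. It is a *leak* if it contains a point with $s>t$.

**Lemma 2** *If $\Gamma$ is persistent and has no leak, then some band rule is valid.*

**Proof.** First we show that no mixed clause shadow has three or more literals. By deletion and symmetry, we may assume that its literals are $1-y,x_1,x_2$. It then contains $(0,0,0)$, $(1,1,0)$ and $(1,0,1)$. Impose $x_1=x_2$ and project onto $(y,x_1)$. The resulting shadow contains $(0,0)$ and $(1,1/2)$ but not $(1,0)$. By persistency it contains a zero-one point with $y=1$, which must be $(1,1)$. It is therefore a leak, a contradiction.

We now consider two cases.

1) *$\Gamma$ is two-sided.* By reversing signs, every clause with at least two literals can be made mixed. Hence it has exactly two literals and, as there is no leak, $l_1+l_2\ge1$ on $P$.

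Take $a=\theta^*$ and $b=1-\theta^*$. In a given clause, let $l_1$ be a literal that is true at $w$. If it is false at $\rho(x,w)$, then $l_1(x)<\theta^*$. By (5) there is a second literal, and $l_2(x)>1-\theta^*$. Thus $l_2$ is true at $\rho(x,w)$.

2) *$\Gamma$ is not two-sided.* By symmetry, every negative clause consists of a single literal $1-x_i$. Let $u$ be the largest value of $x_i$ on $P$, over all such clauses, with $u=0$ if there are none. Then $u<1$, and $[0,u]$ is a shadow.

Take $a=\eta$ and $b=u+\eta$ with $\eta>0$ small. This rule satisfies the negative clauses. It satisfies the mixed clauses because $s\le t$ holds on $P$ and the rule is nondecreasing in both arguments.

Suppose that it violates a positive clause for arbitrarily small $\eta$. Along a subsequence, the set $P$, the clause and the point $w$ are fixed. In the limit we obtain $x\in P$ such that, on the variables of the clause, $x_i=0$ where $w_i=1$ and $x_i\le u$ where $w_i=0$. Add to $P$ the constraints $x_i\in[0,u]$ on the latter variables. Both $w$ and $x$ satisfy them. Persistency now gives a zero-one point of $P$ that vanishes on all variables of the clause, a contradiction. □

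**Lemma 3** *Let $\Gamma$ be persistent and have a leak. Then:*

*(i) condition $(B_\nu)$ holds for $\nu=\log(1/\tau)$, with obstructions satisfying $\sum_i\delta_i^q=O(1)$ for each fixed $q>0$;*

*(ii) some limit rule is valid.*

**Proof.** Let $Q$ be a leak, and take $(\bar s,\bar t)\in Q$ with $\lambda=\bar s-\bar t\in(0,1)$. For $0\le\mu\le\min\{s,1-s\}$, the convex combination

$$(s,s-\lambda\mu)=\mu(\bar s,\bar t)+(s-\mu\bar s)(1,1)+\big(1-s-\mu(1-\bar s)\big)(0,0)\tag{6}$$

lies in $Q$. Lift it using zero-one lifts of $(1,1)$ and $(0,0)$. One of these two has weight at least $1-2\min\{s,1-s\}$. Hence all variables of the lift lie within $2\min\{s,1-s\}$ of $\{0,1\}$.

A *chain* consists of variables $u_0,\dots,u_m$ with $(u_j,u_{j+1})\in Q$. Its zero-one solutions are nondecreasing, and they include both constant sequences. By (6), for any $0<t\le s<1$, a sufficiently long chain has a real solution running from $s$ to $t$.

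(i) Start at $u_0=1-\tau$, put $u_{j+1}=u_j-\lambda\min\{u_j,1-u_j\}$, and stop at the first $u_m\le\tau$. The distance to $\{0,1\}$ first grows geometrically and then decreases geometrically. Hence $m=O(\log(1/\tau))$ and $\sum_i\delta_i^q=O(1)$, auxiliary variables included. The two ends of the chain form the set $H$.

(ii) Consider also the rule $\mathrm{flip}$, which returns $1-w$ for $0<x<1$. Its validity implies that of $\mathrm{keep}$, because $\mathrm{keep}(x,w)=\mathrm{flip}(x,\mathrm{flip}(x,w))$.

Suppose that no limit rule is valid. For each of the four rules, choose a triple $(P,x,w)$ at which it fails. Place the four triples on disjoint sets of variables.

For every two fractional coordinates with $w_i=w_j$ and $x_i\ge x_j$, add a chain from $i$ to $j$ long enough to admit these values. If $(0,1)\in Q$, add also the constraint $(x_j,x_i)\in Q$, which then holds by convexity. Both $x$ and $w$ extend to the new system, and its zero-one solutions satisfy $z_i=z_j$.

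Persistency gives a zero-one solution $z$ that agrees with $x$ on the integer coordinates. On the fractional coordinates of the four triples, $z_i$ is a function of $w_i$ alone. Thus $z$ is produced there by one of the four rules, and it violates the constraint chosen for that rule. This is a contradiction. □

In the next two lemmas we use the Łojasiewicz inequality [1, Corollary 2.6.7]. It states that if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $F=0$ wherever $G=0$, then $|F|\le K|G|^\alpha$ for some $K,\alpha>0$.

**Lemma 4** *If a limit rule is valid, then $(A_\nu)$ holds for $\nu=\log\log(1/\tau)$. If it is stable, then $(A_\nu)$ holds for $\nu=\log(1/\tau)$. If $\Gamma$ consists of polytopes, every valid limit rule is stable.*

**Proof.** By symmetry, the rule $\rho$ is $\mathrm{up}$ or $\mathrm{keep}$.

If $\mathrm{up}$ is valid, no clause has two negative literals $l_1,l_2$, since rounding $(e^1+e^2)/2$ up would violate it. If $\mathrm{keep}$ is valid, no clause has three or more literals, since $\mathrm{keep}((e^1+e^2)/2,e^3)$ would violate it.

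In both cases, a controlled literal $l_j$ equals $1$ at every $x\in P$ where the other literals of its clause vanish. Otherwise $\rho(x,w)$ would violate the clause, where for $\mathrm{keep}$ we take $w=e^i$ with $i\ne j$. Hence there are $K\ge2$ and $\alpha\in(0,1)$ such that all controlled literals satisfy

$$1-l_j\le K\big(\max_{i\ne j}l_i\big)^\alpha\qquad\text{on }P.\tag{7}$$

We take $K$ large enough to serve also in (4) for all linear literals.

If $P$ is a polytope, the same property gives $1-l_j\le K'\sum_{i\ne j}l_i$ at its finitely many vertices, and hence on $P$. This proves the last assertion.

Now let $x\in T$, $w\in W$ and $\theta_0,\theta_1\in[\tau,\theta^*)$. Define

$$z_i=\begin{cases}0&\text{if }x_i\le\theta_0,\\1&\text{if }x_i\ge1-\theta_1,\\\rho(x_i,w_i)&\text{otherwise.}\end{cases}$$

This respects equalities and fixed variables. So $z$ is a $\tau$-rounding unless it violates a clause.

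A violated clause has a controlled literal $l_j$ with the following property: at $x$, every other positive literal is at most $\theta_0$, and every other negative literal is at most $\theta_1$. For $\mathrm{up}$, all its positive literals are at most $\theta_0$, so by (5) it has a negative literal, which we take as $l_j$. For $\mathrm{keep}$, a literal true at $w$ can be made false only by a threshold, and by (5) there is a second literal, which we take as $l_j$.

We reach a contradiction if $1-l_j(x)\le\theta_0$ when $l_j$ is negative, or $1-l_j(x)\le\theta_1$ when $l_j$ is positive, because $l_j$ is then true at $z$. Call an interval *empty* if it contains no $\delta_i$. Note that $1-l_j(x)$ is one of the $\delta_i$ whenever it is at most $1/2$. We consider three cases.

1) *$\rho$ is valid.* Suppose that $(\theta,\theta^{\alpha/2}]$ is empty, where $\tau\le\theta<\theta^*$ and $K\theta^\alpha\le\theta^{\alpha/2}<1/2$. Take $\theta_0=\theta_1=\theta$. By (7), $1-l_j(x)\le\theta^{\alpha/2}$, and emptiness improves this to $1-l_j(x)\le\theta$. Thus $z$ is a $\tau$-rounding. The values $\theta=\tau^{(\alpha/2)^m}$, $m=0,1,\dots$, supply at least $c\log\log(1/\tau)$ disjoint admissible intervals. If $x$ has no $\tau$-rounding, none of them is empty.

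2) *All controlled literals are linear.* The same argument works with (4) and the intervals $(\theta,K\theta]$, where $\theta=K^m\tau$ and $K\theta<\theta^*$. There are at least $c\log(1/\tau)$ of them.

3) *$\mathrm{keep}$ is stable and $\Gamma$ is not two-sided.* By symmetry, every two-literal clause is mixed or positive. Suppose that fewer than $c\log(1/\tau)$ coordinates have $\delta_i>\tau$, with $c$ small. Then we can choose

$$\theta_0\in[\tau,\tau^{1/2}],\qquad\theta_1\in[\tau^{\alpha/4},\tau^{\alpha/8}]$$

such that $(\theta_0,K\theta_0]$ and $(\theta_1,K\theta_1]$ are both empty. For a mixed clause, (4) and emptiness give the required bound. For a positive clause, (7) gives $1-l_j(x)\le K\tau^{\alpha/2}\le\theta_1$ when $\tau$ is small. Thus $z$ is a $\tau$-rounding. □

**Lemma 5** *If $\Gamma$ has type III, then $(B_\nu)$ holds for $\nu=\log\log(1/\tau)$.*

**Proof.** Call an implication *fast at $0$* if its literal $1-s$ is not linear on it, and *fast at $1$* if its literal $t$ is not. We first show that a valid limit rule that is not stable yields a fast implication.

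For $\mathrm{keep}$, take the clause shadow of an offending clause. If it is not mixed, then $\Gamma$ is two-sided, and we reverse one sign.

For $\mathrm{up}$, an offending clause has literals $x_1,\dots,x_r,1-y$, where $r\ge1$ by (7). Impose $x_1=\dots=x_r$ on $P$ and project onto $(y,x_1)$. The resulting shadow $Q$ contains $(0,0)$ and omits $(1,0)$. It contains $(1,1)$, as we see by rounding up the average of $e^1,\dots,e^r$.

Take a point of $P$ with $y=s$ and $\max_ix_i=t$. Add to it the points $e^i$ with weights $t-x_i$, and divide by the total weight. This gives a point of $Q$ whose first coordinate is at least $s$ and whose second is at most $t$. Hence $Q$ is fast at $0$. By symmetry, $\mathrm{down}$ yields an implication that is fast at $1$.

Since $\Gamma$ has type III, we may thus assume by symmetry that some implication $Q$ is fast at $0$. The function $m(s)=\min\{t:(s,t)\in Q\}$ is convex and semialgebraic, with $m(0)=0$. The ratio $m(s)/s$ is nondecreasing with infimum $0$, so it tends to $0$ as $s\to0$. The Łojasiewicz inequality, applied to this ratio on $[0,1/2]$, gives $\kappa>0$ such that $m(s)\le s^{1+\kappa}$ for small $s$. As $(s,s)\in Q$, we obtain

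$$(s,s^{1+\kappa})\in Q\qquad\text{for all small }s.$$

Together with (6), this shows that a chain can run from any fixed value in $(0,1)$ to a value at most $\tau$ in $O(\log\log(1/\tau))$ steps. Two cases remain.

1) *$\mathrm{down}$ is not valid.* Choose $P\in\Gamma$ and $x\in P$ with $\lfloor x\rfloor\notin P$. Attach such a chain to each fractional coordinate of $x$. Every zero-one point of $P$ extends to this system. Let $H$ consist of the integer coordinates of $x$ and the ends of the chains. A zero-one solution that agrees with the nearest integers on $H$ vanishes along every chain. It therefore restricts to $\lfloor x\rfloor$, which is impossible.

2) *$\mathrm{down}$ is valid.* It is not stable, so some implication is fast at $1$. Use it to run from a value at least $1-\tau$ to $1/2$, and then use $Q$ to reach a value at most $\tau$. The two ends form the set $H$. □

**Proof of Theorem 2.** For type I, fix $\tau<\min\{a,1-b\}$. The band rule gives a $\tau$-rounding of every point. Since $\psi(\tau)\to\infty$ as $\varepsilon\to0$, Lemma 1(i) shows that every small $\varepsilon$ is exact in all dimensions.

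Languages of types II and III are persistent, and by Lemma 2 they have a leak. For type II, Lemmas 3 and 4 give $(A_\nu)$ and $(B_\nu)$ with $\nu=\log(1/\tau)$. For type III, Lemmas 4 and 5 give them with $\nu=\log\log(1/\tau)$. A language of type IV is not persistent, by Lemmas 2 and 3(ii), so both conditions hold with $\nu=1$. Solving $\nu(\varepsilon_n)h(\varepsilon_n)\asymp n$ gives the logarithmic and inverse power entries.

Consider a weighted penalty. Condition $(A_1)$, the estimate (3) and Lemma 1(i), with $\tau$ fixed, give $1/\varepsilon_n=O(n)$. For types II–IV there are $\tau$-obstructions with

$$|H|=O(1),\qquad n_0=O(\log(1/\tau)),\qquad\sum_i\delta_i^q=O(1).$$

They come from Lemma 3(i) or from a fixed violation of persistency. With $\tau=\varepsilon^{2/q}$ we have $\psi(\tau)=O(\varepsilon)$ and $\varphi(x,\varepsilon)=O(1/\varepsilon)$. By Lemma 1(ii), $\varepsilon$ is not exact for $n\ge C/\varepsilon$.

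All lower bounds use the linear objectives of Lemma 1(ii). The statement on polytopes follows from Lemma 4. □

**Remark** We can now verify the table in Section 1. With $y\le x$, the band rule $a=b=1/3$ is valid. With $y\le2x$ or $y^2\le x$, every band rule fails at $w=0$ and a point with $y>x=b$, while $\mathrm{up}$ is valid. In the first of these cases $\mathrm{up}$ is stable. In the second, the literal $1-y$ is not linear and $\mathrm{down}$ fails on $x_1+x_2\ge1$, so no limit rule is stable. With $y\le x+1/2$, the chain of values $1,1/2,0$ violates persistency.

For the basic Horn-type inequalities, we can find $\varepsilon_n$ itself up to a constant factor.

**Proposition 1** *Let $r\ge2$, let $\Gamma$ consist of the constraint $y\le x_1+\dots+x_r$, and let $\beta>1$ solve $\beta^{-1}+\dots+\beta^{-r}=1$. For a logarithmic penalty,*

$$\log(1/\varepsilon_n)=\sqrt{2Ln\log\beta}+O(1).$$

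*In particular, $\beta=(1+\sqrt5)/2$ when $r=2$.*

**Proof.** Write $\Lambda=\log(1/\varepsilon)$. It suffices to show that a small $\varepsilon$ is exact up to dimension $\Lambda^2/(2L\log\beta)-O(\Lambda)$, and is not exact from dimension $\Lambda^2/(2L\log\beta)+O(\Lambda)$ on.

First we prove exactness. Take $\tau=4e^L\varepsilon$, so that $\psi(\tau)>L$, and let $x$ have no $\tau$-rounding. For $\theta\in[\tau,1/2]$, round to $1$ exactly the coordinates above $\theta$. The result must be infeasible. Hence some constraint has its left variable above $\theta$ and its $r$ right variables at most $\theta$.

Let $a_1\ge a_2\ge\cdots$ list the coordinates of $x$ that are at most $1/2$, followed by zeros. The choice $\theta=1/2$ gives $a_1+\dots+a_r>1/2$. Moreover,

$$a_j\le a_{j+1}+\dots+a_{j+r}\qquad\text{whenever }a_j>\tau.\tag{8}$$

This is clear if $a_{j+1}=a_j$. Otherwise it follows from the choice $\theta=\max\{\tau,a_{j+1}\}$.

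Put

$$c_s=\sum_{m=1}^{r-s}\beta^{-m},\qquad V_j=\sum_{s=0}^{r-1}c_sa_{j+s}.$$

Then $c_0=1$, $c_r=0$ and $1+c_s=\beta c_{s-1}$. So (8) gives $V_j\le\beta V_{j+1}$ whenever $a_j>\tau$. Also $V_1>1/(2\beta)$ and $V_j\le ra_j$. By induction, $a_j\ge\beta^{-j}/(2r)$ as long as the right side exceeds $\tau$. This holds for $j\le J$, where $J=\Lambda/\log\beta+O(1)$. By (3),

$$\varphi(x,\varepsilon)\ge\sum_{j=1}^{J}\big(\Lambda-j\log\beta-\log(8r)\big)=\frac{\Lambda^2}{2\log\beta}-O(\Lambda),$$

and Lemma 1(i) applies.

Now we prove the converse. Let $m$ be the least integer with $\beta^{-m}\le\varepsilon^2$, and consider the system

$$u_0=1,\qquad u_j\le u_{j+1}+\dots+u_{j+r}\quad(0\le j<m),\qquad u_j\le v\quad(m\le j<m+r).$$

The last constraints are written with $r-1$ extra variables fixed at $0$. Setting all $u_j$ and $v$ to $1$ is feasible, and every zero-one solution has $v=1$. The point $u_j=\beta^{-j}$, $v=\beta^{-m}$ is also feasible. Its penalty $\Phi$ satisfies

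$$\Phi\le\varepsilon+\sum_{j\ge1}\log(1+\beta^{-j}/\varepsilon)=\frac{\Lambda^2}{2\log\beta}+O(\Lambda).$$

Add $M$ copies of $v$, and let $f$ be $L$ times their sum. The fractional point has penalized value at most $\Phi+M(\varepsilon+L\varepsilon^2)$. This is at most the integer optimum $LM$ for some $M=\Phi/L+O(1)$. The system has $M+O(\Lambda)$ variables, which proves the claim. □

## 4 Penalty Thresholds for Integer Programming Problems

We return to an arbitrary finite set $D\subset\mathbb Z$ and to the direct penalty of [12], for which $\psi(t)=\log(1+t/\varepsilon)$. Clauses are no longer available. For rational linear constraints, a determinant estimate still gives the gap between $\sqrt n$ and $n$.

**Theorem 3** *Let $\Gamma$ consist of rational polytopes. If $\Gamma$ is persistent, then $\log(1/\varepsilon_n)=O(\sqrt n)$. Otherwise $\log(1/\varepsilon_n)\asymp n$.*

**Proof.** By Theorem 1, it suffices to derive $(A_\nu)$ with $\nu=\log(1/\tau)$ from persistency. There is a constant $B$ such that every $\Gamma$-system, bounds included, can be written as $Ay\le b$ with integer data and rows of $\ell_1$ norm at most $B$.

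Let $x\in T$ have $N$ coordinates with $\delta_i>\tau$, and suppose that $\tau\le(B+1)^{-N-2}$. Fix $y_i=[x_i]$ on the other coordinates, and consider

$$\min\{\sigma:\ Ay\le b+\sigma\mathbf 1,\ \sigma\ge0\}.$$

This linear program has $N+1$ variables, and its value is at most $B\tau$. Its feasible set contains no line, so the minimum is attained at a vertex. By Cramer's rule and Hadamard's inequality, the value is either $0$ or at least $(B+1)^{-N-1}>B\tau$. It is therefore $0$.

Thus some $y\in T$ has $y_i=[x_i]$ whenever $\delta_i\le\tau$. Persistency, applied to $y$, gives a $\tau$-rounding of $x$. Consequently, a point with no $\tau$-rounding has $N+2>\log(1/\tau)/\log(B+1)$. □

The other gap of Theorem 2, between bounded growth and $\sqrt n$, disappears as soon as the variables can take three values.

**Proposition 2** *For every $k\ge1$, there is a language of rational polytopes over $D=\{0,1,\dots,k+1\}$ for which*

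$$1/\varepsilon_n\asymp(n/\log n)^k.$$

**Proof.** Say that a variable in $[j,j+1]$ has *level* $j$ and *offset* $\hat x=x-j$. For $0\le j<k$, let $P_j$ be the set of triples $(s,t,v)$ of levels $j,j,j+1$ such that

$$\hat s-\hat t\le\hat v.$$

Let $\Gamma=\{P_0,\dots,P_{k-1}\}$.

First we prove the lower bound. Let $N$ be a large integer. For each $j<k$, take variables $u_{j,0},\dots,u_{j,N}$ of level $j$, and take one variable $u_{k,0}$ of level $k$. Impose

$$\hat u_{0,0}=1,\qquad\hat u_{j,N}=0,\qquad(u_{j,i},u_{j,i+1},u_{j+1,0})\in P_j\qquad(j<k,\ i<N).$$

By induction on $j$, every integer solution has $\hat u_{j,0}=1$ for all $j$. One such solution has all other offsets equal to $0$. The offsets $\hat u_{j,i}=N^{-j}(1-i/N)$ are feasible as well. They give an $N^{-k}$-obstruction in which $H$ consists of $u_{k,0}$ alone.

For $\varepsilon=4N^{-k}/L$, this point has penalty $O(N\log N)$. By Lemma 1(ii), $\varepsilon$ is not exact for $n\ge CN\log N$. Hence $1/\varepsilon_n\ge c(n/\log n)^k$.

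Now we prove the upper bound. Let $N$ be the least positive integer with $N\log(2N)>L\Delta n$, and put $\gamma_j=(2N)^{-j}/4$. Suppose that fewer than $N$ coordinates of $x\in T$ have $\delta_i>\gamma_{k-1}$.

For each $j<k$, split $(\gamma_j,2\gamma_j]$ into $N$ intervals of length $2\gamma_{j+1}$. One of them, say $(\theta_j,\theta_j+2\gamma_{j+1}]$, contains no $\delta_i$. Put $\theta_k=\gamma_k$. Round each noninteger value of level $j$ up if its offset exceeds $\theta_j$, and down otherwise. This respects equalities and fixed variables.

A constraint $P_j$ can fail only if $\hat s>\theta_j\ge\hat t$ and $\hat v\le\theta_{j+1}$. In that case

$$\theta_j<\hat s\le\theta_j+\theta_{j+1}\le\theta_j+2\gamma_{j+1},$$

contrary to the choice of $\theta_j$. We have therefore obtained a $\gamma_k$-rounding.

Let $\varepsilon\le e^{-L\Delta}\gamma_k$. Then $\psi(\gamma_k)>L\Delta$, and every point with no $\gamma_k$-rounding satisfies

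$$\varphi(x,\varepsilon)\ge N\log(\gamma_{k-1}/\varepsilon)\ge N\log(2N)>L\Delta n.$$

Lemma 1(i) gives $1/\varepsilon_n=O(N^k)=O((n/\log n)^k)$. □

**Remark** We have not classified all rates below $\sqrt n$ for $|D|\ge3$. In particular, we do not know whether, for linear constraints, $1/\varepsilon_n$ can grow faster than every polynomial while $\log(1/\varepsilon_n)=o(\sqrt n)$.

**Remark II** The Lipschitz assumption on $f$ cannot be weakened to the Hölder assumption of [12, Theorem 1]. On $T=[0,1]$, the function $f(x)=2x-\sqrt x$ has $0$ as its only zero-one minimizer. For fixed $\varepsilon>0$, each penalty considered here is Lipschitz in $x$. Hence $0$ is never a minimizer of the penalized problem.
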